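# When Does Empowerment Measure Adaptation?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Empowerment scores a state by the capacity of a channel from an agent's skills to its observations. Ji, Myers, Levine and Eysenbach showed that this score can be unrelated to how well the agent adapts to a random reward, and asked for a formulation that aligns information geometry with reward geometry. We determine when such a formulation exists, for every prior that puts i.i.d. weights on $d$ features. An explicit noisy sensor makes empowerment equal to adaptation up to a factor $O(\kappa_d\log^*d)$ in every MDP, discrete or continuous, where $\kappa_d$ is read off the tails of the prior. Already in tabular MDPs, no sensor achieves a factor below $\kappa_d/6$. We give a necessary and sufficient condition for a factor independent of $d$. It holds for Gaussian priors of any covariance and for every fixed bounded law. It barely fails for exponential rewards, where the optimal factor is $\Theta(\log^*d)$. For goal reaching, every sensor misranks skill sets by a polynomial factor.

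## 1 Introduction

An agent that does not yet know its task must still decide where to wait. A courier between jobs could wait where the most distinguishable routes begin, or where the best available job is expected to pay the most. The first choice maximizes **empowerment** (Klyubin et al., 2005), and the second maximizes **adaptation**. The AI Empowerment Hypothesis of Salge et al. (2014) proposes that the first choice serves the second.

Ji et al. (2026a) gave a partial answer. Empowerment lower bounds adaptation to isotropic Gaussian rewards in tabular MDPs. However, it does not rank states correctly, and the bound collapses for continuous states or anisotropic priors. They left open whether empowerment can be reformulated so that the two geometries agree.

Empowerment is defined relative to what the agent observes, so the natural thing to redesign is the sensor. We allow every sensor, and ask how closely its capacity can track adaptation over all skill sets.

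**For Light-Tailed Rewards, One Sensor Aligns the Geometries.** Observe a skill's successor features through additive noise of a uniformly random scale. We derive the noise law from the reward prior. The resulting capacity bounds adaptation from above and from below (Theorem 4.1). For Gaussian priors the two bounds differ by a universal constant, whatever the covariance, state space, dynamics and discount.

**For Sparse or Heavy-Tailed Rewards, No Sensor Does.** We identify the best factor for every integrable reward law, up to an iterated logarithm (Theorem 4.4). We also characterize exactly the laws for which it stays bounded (Theorem 4.5). The iterated logarithm is necessary: exponential rewards force it on every sensor.

These results show that the tails of the reward prior decide whether empowerment can measure adaptation. Continuity and anisotropy can both be repaired.

## 2 Related Work

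Eysenbach et al. (2022) showed that mutual information skill learning does not find optimal policies for all rewards. Turner et al. (2021) studied expected optimal value under random rewards as a measure of power, and Ruiz-Serra et al. (2026) relate empowerment to capability-based power. Park et al. (2024) replace mutual information with a metric-aware objective. Ji et al. (2026b) maximize empowerment at scale and report its sensitivity to the representation. Our lower bounds apply to all fixed representations at once.

**Information and Suprema of Random Processes.** Adaptation is the expected supremum of a canonical process (Talagrand, 2021). Liu (2025) expressed Gaussian suprema as rate–distortion integrals. Zadik (2026) compared them with estimation error integrated over the noise level of a Gaussian channel. Liu and Zadik (2026) treated random signs using a Cauchy channel. The Gaussian and sign cases of Theorem 4.1 are essentially contained in these works, with different noise laws. The idea of integrating over the noise scale comes from them.

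The closest general result is due to Hu, Wang and Wu (2026), with another proof by Bednorz et al. (2026). It gives a rate–distortion formula for symmetric variables with log-concave tails. Its channel is re-optimized for each source, so it is not a capacity. We use one direction of it as an input.

Our contributions are a fixed channel for every law, including asymmetric laws, and converses valid for all channels. The quantity $\kappa_d$ is related to the moment regularity condition that Latała and Tkocz (2015) use for Sudakov minoration. Lemma B.3 is a form of chaining with mutual information (Asadi et al., 2018).

## 3 Preliminaries

### 3.1 Occupancies and Reward Priors

Consider an MDP with an arbitrary state space $\mathcal S$. A skill is a policy started at $s_0$, and $S_+$ is a sample from its discounted state occupancy. Rewards have the form
$$r(s)=\langle \xi,\phi(s)\rangle .$$
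Here $\phi:\mathcal S\to\mathbb R^d$ is measurable, $d\ge2$, and its image has Euclidean diameter $\Delta\in(0,\infty)$. The weights $\xi_1,\dots,\xi_d$ are i.i.d., integrable, centered and nonconstant. Every centered Gaussian prior with a bounded covariance of finite rank has this form.

A skill's return is $\langle\xi,t\rangle$, where $t=\mathbb E\phi(S_+)$ is its vector of successor features (Barreto et al., 2017). A **library** $T$ is a nonempty finite set of skills, which we label by these vectors. Its **adaptation** is
$$J(T)=\mathbb E\max_{t\in T}\langle\xi,t\rangle .$$

In the **tabular model**, the start state leads to $d$ absorbing states with one-hot features. We normalize occupancies over these states. A library is then any finite set of distributions on $\{1,\dots,d\}$.

### 3.2 Empowerment with a Sensor

**Definition 3.1 (Sensor empowerment).** A sensor assigns to each occupancy a distribution of observations, written $Q_t$ for the skill $t$. It also has a weight $w>0$, which converts nats into reward. The empowerment of a library is
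$$\mathcal E(T)=w\operatorname{Cap}(T),\qquad \operatorname{Cap}(T)=\max_{X\in T}I(X;Y),\quad Y\sim Q_X,$$
where the maximum is over the law of the skill $X$.

The sensor may depend on the prior and the features, but not on the library. Taking $Y=S_+$ gives the usual empowerment. The definition also covers any representation of $S_+$, any number of rollouts, and positively weighted finite sums of such mutual informations.

**Definition 3.2 (Alignment).** A sensor is **$D$-aligned** if every library satisfies
$$\mathcal E(T)\le J(T)\le D\,\mathcal E(T).$$
It **$D$-ranks**, for $D\ge1$, if $J(T)>D\,J(T')$ implies $\mathcal E(T)>\mathcal E(T')$. We write $D_d^*$ for the infimal alignment factor over all sensors in the tabular model.

Alignment implies ranking. Ranking says that an agent choosing between libraries by empowerment loses at most a factor $D$.

**Notation convention.** Logarithms are natural, and $\log^*d$ is the number of logarithms needed to bring $d$ to at most $1$. Unless stated otherwise, $C$, $c$ and the constants in $\lesssim$ are universal. We write $x_\pm=\max(\pm x,0)$.

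## 4 Aligning Information and Reward Geometry

- Section 4.1 constructs the sensor.
- Section 4.2 shows that it is nearly optimal and decides when a constant factor is possible.
- Section 4.3 shows that obstructions remain if we ask only for a ranking.

### 4.1 A Sensor That Measures Adaptation

**Geometric intuition.** A free choice among $n$ states carries $\log n$ nats and is worth the best of $n$ rewards. Choosing a state to avoid involves the lower tail in the same way. This gives two exchange rates between information and reward:
$$M_\pm(n)=\mathbb E\max_{j\le n}(\pm\xi_j),\qquad \chi_\pm(n)=\frac{\log n}{M_\pm(n)}.$$
Noise can make later nats harder to obtain than earlier ones, but it cannot make them easier. What matters is therefore how far the exchange rate can fall:
$$\kappa_d=\max_\pm\ \max_{2\le m\le n\le d}\ \frac{\chi_\pm(m)}{\chi_\pm(n)}.$$

A constant factor will also require the rate to rise, although extremely slowly. The precise condition is that, for some $A$ and both signs,
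$$\chi_\pm(n_1)+\dots+\chi_\pm(n_k)\le A\,\chi_\pm(n)\quad\text{whenever } n_1\ge2,\ \ n_{i+1}\ge2^{n_i},\ \ n\ge n_k. \tag{$\star$}$$

**The sensor.** Appendix B.1 builds two noise densities from $M_+$ and $M_-$. Let $N^+$ and $N^-$ have i.i.d. coordinates with these densities. Draw a uniform sign $\varsigma$ and a scale $\sigma$ uniform on $(0,\bar\sigma]$, and report
$$Y=(\varsigma,\ \sigma,\ t+\varsigma\sigma N^{\varsigma}). \tag{1}$$

**Theorem 4.1 (A noisy sensor aligns empowerment with adaptation).** *For every reward law, state space and feature map, the sensor (1), with suitable $\bar\sigma$ and $w$, is $D$-aligned with*
$$D\lesssim\kappa_d\log^*d.$$
*Under $(\star)$, it is $D$-aligned with $D$ depending only on $A$.*

We prove this in Appendix B. The sensor does not depend on the dynamics, the discount or the start state. Let $\mathcal E_{\rm pot}(s_0)$ and $J^*(s_0)$ be the suprema of $\mathcal E$ and $J$ over libraries available at $s_0$. Then $J^*(s_0)$ is the expected normalized optimal value at $s_0$. Taking suprema in Theorem 4.1 gives the following.

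**Corollary 4.2 (Empowered agents are adaptive agents).** *In every MDP and at every state,*
$$\mathcal E_{\rm pot}(s_0)\le J^*(s_0)\le D\,\mathcal E_{\rm pot}(s_0).$$
*A library attaining a fraction $\theta$ of $\mathcal E_{\rm pot}(s_0)$ attains at least a fraction $\theta/D$ of $J^*(s_0)$.*

Consequently, a policy that maximizes discounted potential empowerment is within a factor $D$ of the best preparation for a task revealed at a geometric time. The successor features in (1) can be estimated from rollouts.

**Proposition 4.3 (Polynomially many rollouts suffice).** *Scale rewards so that $M_+(2)=1$. Replacing $t$ in (1) by the average of $\phi(S_+)$ over $n$ independent rollouts changes the empowerment of any library by at most $Cd\Delta\log^2(2Dn)/\sqrt n$.*

### 4.2 Can Another Sensor Do Better?

**Theorem 4.4 (The optimal factor for every law).** *For every reward law and every $d\ge2$,*
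$$\kappa_d/6\le D_d^*\lesssim\kappa_d\log^*d .$$

The lower bound is proved in Appendix C and holds for all exchangeable priors. One might expect a better construction to remove the iterated logarithm. This is impossible.

**Theorem 4.5 (Exactly when a constant factor is possible).** *For a fixed reward law, $\sup_dD_d^*<\infty$ if and only if $(\star)$ holds. For centered exponential rewards and for Laplace rewards, $\kappa_d\asymp1$ and*
$$D_d^*\asymp\log^*d.$$

We prove this in Appendix D. The argument shows that a sensor which identifies a large change at one state must also identify a much smaller change spread over some block of states. Under exponential tails the block is worth far less, so the sensor overvalues it.

Computing $M_\pm$ gives the following examples.

| Reward weights, after centering | Optimal factor $D_d^*$ |
|---|---|
| Gaussian, uniform, any fixed bounded law | $\Theta(1)$ |
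| Weibull, tail $e^{-x^\beta}$ with $\beta>1$ | $\Theta(1)$ |
| Exponential, Laplace | $\Theta(\log^*d)$ |
| Weibull with $\beta<1$ | $(\log d)^{1/\beta-1}$, up to $O(\log^*d)$ |
| Pareto with index $\alpha>1$ | $d^{1/\alpha}/\log d$, up to $O(\log^*d)$ |
| Each state is a goal with probability $1/d$ | $d/\log d$, up to $O(\log^*d)$ |

### 4.3 Can Empowerment at Least Rank Skill Sets?

Ranking allows empowerment to be a nonlinear function of adaptation, such as its logarithm. This freedom does not rescue goal reaching.

**Theorem 4.6 (No sensor ranks for goal reaching).** *In the tabular model with $d\ge4$, let the reward be the centered indicator of one uniformly random state. Any sensor that $D$-ranks has $D\ge d^{\,c}/3$.*

Even for Gaussian rewards, the number of rollouts must be allowed to grow as the skills get closer together.

**Proposition 4.7 (A fixed number of rollouts is not enough).** *In the tabular model with Gaussian rewards, suppose a sensor is a randomized function of a fixed number of independent rollouts. If it $D$-ranks, then $D\gtrsim\sqrt d$.*

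Both proofs are in Appendix C. In particular, no representation of a single future state repairs the usual empowerment.

## 5 Discussion, Limitations, & Future Work

Under $(\star)$, and only then, adaptation is within a constant factor of the capacity of one fixed sensor. The obstruction for goals is specific to Shannon information. For a uniform goal, $J(T)=(\sum_j\max_{t\in T}t_j-1)/d$, which is an exact function of the Rényi capacity of order infinity.

**Limitations & Future Work.** The sensor uses the reward prior and its features, although it never sees the sampled task. We do not analyze algorithms for learning skills with it.

The lower bounds quantify over all libraries, as the adaptation bound of Ji et al. (2026a) does. For single-rollout sensors they also apply to full occupancy polytopes, since convex hulls then change neither $\operatorname{Cap}$ nor $J$. We do not claim this for general sensors. Dependent non-Gaussian priors, such as the uniform law on a convex set of rewards, remain to be classified.

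## Appendix A. Preliminaries for Proofs

Write $J_\theta(T)$ for adaptation under i.i.d. weights distributed as $\theta$, and $b(T)$ for the case of uniform signs. The letter $E$ denotes a mean-one exponential variable.

We first list the known results that we use.

**Lemma A.1 (Standard information inequalities).**

*(a) For independent $U_1,\dots,U_k$, we have $\sum_iI(U_i;Y)\le I(U;Y)\le\sum_iI(U_i;Y\mid U_{-i})$.*

*(b) Mutual information is concave in the source, and $I(X;Y)\le\mathbb E\,\mathrm{KL}(Q_X\|Q)$ for every $Q$.*

*(c) If $X\sim\mu$ and $Q_t$ has density $f_t$, then $I(X;Y)=\int\operatorname{Ent}_\mu f$, where $\operatorname{Ent}_\mu f=\mathbb E_\mu f\log f-\mathbb E_\mu f\log\mathbb E_\mu f$. If all masses of $\mu$ are at least $\alpha\in(0,1/2]$, then*
$$\operatorname{Var}_\mu\sqrt f\le\operatorname{Ent}_\mu f\lesssim\log(1/\alpha)\operatorname{Var}_\mu\sqrt f .$$

The last inequality is due to Diaconis and Saloff-Coste (1996). By (c),
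$$\operatorname{Hel}^2(Q_t,Q_{t'}):=\int(\sqrt{f_t}-\sqrt{f_{t'}})^2\le4\operatorname{Cap}(\{t,t'\}).$$

**Theorem A.2 (Bednorz and Latała, 2014, in chaining form).** *For finite $T\subset\mathbb R^d$, each $t\in T$ can be written as a finite sum $t=u(t)+a_0+\sum_{n\ge1}a_n(t)$. Here $a_0$ is fixed, $a_n$ takes at most $2^{2^n}$ values, and*
$$\|u(t)\|_1+\sum_{n\ge1}2^{n/2}\|a_n(t)\|_2\lesssim b(T).$$

**Theorem A.3 (Hu, Wang and Wu, 2026, Theorem 1.1).** *Let $q$ be concave and strictly increasing on $[0,\infty)$, with $q(p)=p$ on $[0,1]$. Put $\omega=1/q'$, using right derivatives, and*
$$\Phi(h)=h^2\quad(0\le h\le1),\qquad\Phi(h)=\sup\{p:\omega(p)<h\}\quad(h>1).$$
*Let $\eta$ be $q(E)$ with an independent uniform sign. For every random $X$ in a finite set $T$,*
$$\int_0^\infty\inf_{X'}\Big\{I(X;X')+\mathbb E\sum_j\Phi\big(|X_j-X'_j|/\sigma\big)\Big\}\,d\sigma\lesssim J_\eta(T),$$
*where the infimum is over couplings with $X'$ distributed as $X$.*

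Their cost $\Psi$ satisfies $\Psi(2h)=\Phi(h)$ for $h\le1$ and $\Psi(2h)=2\Phi(h)-1\ge\Phi(h)$ for $h>1$, which gives this form.

Next we describe the tails of the prior. Write $\xi$ for a single weight, represented as a nondecreasing function of $E$, and put $M=M_+$. Note that $M_+(2)=M_-(2)=\frac12\mathbb E|\xi_1-\xi_2|\ge\mathbb E\xi_-$. Except in Appendix C, we scale rewards so that $M(2)=1$.

**Lemma A.4 (The tail profile).**

*(a) For $n\ge2$, we have $M(n)\le\mathbb E[\xi\mid E>\log n]\le\mathbb E[\xi_+\mid E>\log n]\le2eM(n)$.*

*(b) If a centered $\theta$ has $\mathbb E\max_{j\le n}(\pm\theta_j)\lesssim M_\pm(n)$ for all $n\ge2$, then $J_\theta\lesssim J$.*

*(c) There is a $q$ as in Theorem A.3 with $1\le\omega(p)\le\max(1,p^2)$ and*
$$M(n)/\kappa_n\lesssim q(\log n)\lesssim M(n)\qquad(n\ge2).\tag{2}$$

*Proof.* (a) The maximum of $n$ exponentials has density at most $n$ relative to $E$, which gives the first inequality. With probability at least $1/e$, exactly one of them exceeds $\log n$. Hence
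$$\mathbb E[\xi_+\mid E>\log n]\le e\,\mathbb E(\max_j\xi_j)_+\le e\,(M(n)+\mathbb E\xi_-)\le 2eM(n).$$

(b) For $\alpha\le1/2$, part (a) and $M(n+1)\le2M(n)$ show that the mean of the top $\alpha$-fraction of a centered law is comparable to its $M(\lfloor1/\alpha\rfloor)$. For $\alpha>1/2$, the integral over the top $\alpha$-fraction equals minus the integral over the bottom $(1-\alpha)$-fraction. So all upper quantile integrals of $\theta$ are at most those of $C\xi$. This is the criterion for convex order, which is preserved by independent products (Shaked and Shanthikumar, 2007).

(c) Let $q_0(p)=\inf_{m\ge2}M(m)(1+p/\log m)$. It is concave and nondecreasing, with $q_0(0)=1$ and $q_0'\le2$. Taking $m=n$ gives $q_0(\log n)\le2M(n)$. Treating $m\ge n$ and $m\le n$ separately gives $q_0(\log n)\ge M(n)/\kappa_n$. Set $q(0)=0$ and
$$q'(p)=\max\{q_0'(p)/2,\ \min(1,p^{-2})\}.$$
Then $q\asymp q_0$ on $[1/2,\infty)$. ∎

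## Appendix B. The Aligned Sensor

We construct $N=N^+$ from the profile $q$ of $\xi$. The same construction applied to $-\xi$ gives $N^-$.

### B.1 The noise

Define
$$\Lambda(p)=0\quad(0\le p<16),\qquad\Lambda(p)=8\omega(p)+\Lambda(4\log p)\quad(p\ge16).$$
Since $4\log p\le0.7p$ for $p\ge16$, this function is well defined, nondecreasing, unbounded and at most $16p^2$. Put
$$\psi_0(y)=\sup\{p:\Lambda(p)\le y\}\quad(y\ge0),\qquad\psi_0(y)=16+\sqrt{|y|}\quad(y<0).$$
Each coordinate of $N$ has density $f\propto e^{-\psi}$, where $\psi(y)=\int_y^{y+1}\psi_0$.

**Lemma B.1.** *A single coordinate of the noise has the following properties.*

*(a) We have $f\lesssim1$, $\mathbb EN^2\lesssim1$, and $f\gtrsim1$ on $[0,1]$. Also $\mathbb P(N\ge y)\lesssim e^{-\psi_0(y)/2}$ for $y\ge0$.*

*(b) We have $\mathrm{KL}(N+h\,\|\,N)\lesssim\Phi(h_+)+\Phi_0(h_-)$, where $\Phi_0(h)=\min(h^2,\sqrt h)\le\Phi(h)$.*

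*Proof.* We have $\psi\ge\psi_0-1$, $\psi=16$ on $[0,7]$, and $\psi_0(y)\ge\sqrt{|y|}/4$. Thus $f\lesssim e^{-\psi_0}$ and $\mathbb Ee^{\psi_0(N)/2}\lesssim1$. Part (a) follows.

Let $y,h\ge0$. If $p>e^{\psi_0(y)/4}$ and $8\omega(p)>h+2$, the recursion gives $\Lambda(p)>y+h+2$. Any $p$ with $8\omega(p)\le h+2$ has $h\ge6$ and $p\le\Phi(h)$. Therefore
$$\psi_0(y+h+2)\le\max\{e^{\psi_0(y)/4},\Phi(h)\}.$$
Combining this with the formula on the negative axis gives, for all real $y,h$ and $0\le s\le2$,
$$\psi_0(y+h+s)\lesssim e^{\psi_0(y)/4}+\Phi(h_+)+\sqrt{h_-}.\tag{3}$$

The divergence in (b) is $g(h)=\mathbb E[\psi(N+h)-\psi(N)]$, so (3) proves (b) for $|h|>1$.

For $|s|\le1$, (3) gives $|\psi'(y+s)|\lesssim e^{\psi_0(y)/4}$ almost everywhere. Now $g'(h)=\int\psi'(y)f(y-h)\,dy$, $g'(0)=0$ and $f'=-\psi'f$. Hence, for $|h|\le1$,
$$|g'(h)|\le|h|\sup_{|s|\le1}\mathbb E|\psi'(N+s)\psi'(N)|\lesssim|h|.$$
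Integrating gives $g(h)\lesssim h^2$. ∎

We compare adaptation with
$$F(T)=\sup_{X\in T}\int_0^\infty I(X;X+\sigma N)\,d\sigma .$$

### B.2 Information is at most adaptation

**Lemma B.2.** $F(T)\lesssim J(T)$.

*Proof.* Let $\zeta=q(E)=|\eta|$. The upper expected maxima of $\zeta-\mathbb E\zeta$ are at most $q(1+\log n)\lesssim M_+(n)$. Its lower ones are at most $\mathbb E\zeta\le1\le M_-(n)$. By Lemma A.4(b),
$$b(T)+J_{\zeta-\mathbb E\zeta}(T)\lesssim J(T).\tag{4}$$
We cannot compare $J_\eta(T)$ with $J(T)$ in this way, because the two tails of $\xi$ may differ. We first modify $T$.

*Decomposition.* We use a standard refinement of Theorem A.2 (see Talagrand, 2021). Obtain $v_n$ from $a_n$ by zeroing the coordinates of magnitude above $2^{-n/2}\|a_n\|_2$. Then $\|a_n-v_n\|_1\le2^{n/2}\|a_n\|_2$. With $V=a_0+\sum_nv_n$, we get
$$t=V(t)+\rho(t),\qquad\|\rho(t)\|_1\lesssim b(T).$$
Let $\theta$ have i.i.d. coordinates distributed as $\eta$ or as $\pm(\zeta-\mathbb E\zeta)$. Since $\zeta\le E$, Bernstein's inequality gives
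$$\mathbb P\big(|\langle\theta,v_n\rangle|>Cx2^{n/2}\|a_n\|_2\big)\le2e^{-x2^n}\qquad(x\ge1).$$
A union bound over $n$ and the values of $a_n$ yields $J_\theta(V(T))\lesssim b(T)$.

*Removing the negative part.* Fix an order on $T$, and let $t^*$ be the first maximizer of $\langle\zeta,\rho(t)_+\rangle$. If $\rho_j(t^*)<0$, then lowering $\zeta_j$ leaves $t^*$ unchanged. Thus $\rho_j(t^*)_-$ is nonincreasing in $\zeta_j$, and
$$\mathbb E[\zeta_j\,\rho_j(t^*)_-]\le\mathbb E\zeta_j\;\mathbb E\rho_j(t^*)_- .$$
It follows that
$$\mathbb E\max_t\langle\zeta,\rho(t)_+\rangle\le\mathbb E\max_t\langle\zeta-\mathbb E\zeta,\ t-V(t)\rangle+Cb(T)\lesssim J(T).$$
So the set $T^\uparrow$ of points $t^\uparrow=V(t)+\rho(t)_+$ satisfies $J_\eta(T^\uparrow)\lesssim J(T)$.

*Bounding the information.* Let $X\in T$ be random, and generate any $X'$ from $X^\uparrow=X+\rho(X)_-$. The chain rule and Lemma A.1(b) give
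$$I(X;X+\sigma N)\le I(X^\uparrow;X')+\mathbb E\,\mathrm{KL}(X+\sigma N\,\|\,X'+\sigma N),$$
where the divergence is taken for fixed $X,X'$. By Lemma B.1(b) and $\Phi_0(x+y)\le4\Phi_0(x)+4\Phi_0(y)$, the last term is at most a constant times
$$\mathbb E\sum_j\Phi\big(|X_j^\uparrow-X'_j|/\sigma\big)+\mathbb E\sum_j\Phi_0\big(\rho_j(X)_-/\sigma\big).$$
Optimize $X'$ for each $\sigma$ and integrate. Theorem A.3 bounds the information term and the first sum by $CJ_\eta(T^\uparrow)$. The second sum integrates to $3\,\mathbb E\|\rho(X)_-\|_1\lesssim J(T)$. ∎

### B.3 Adaptation is at most information

Define $G(p)=\sum_{s\ge0}2^{-s}\min\{p,\psi_0(2^s)\}$, so that $G(p)\le2p$.

**Lemma B.3.** *If $\zeta$ is a function of $E$ with $0\le\zeta\le1+G(E)$, then $J_{\zeta-\mathbb E\zeta}(T)\lesssim F(T)$.*

*Proof.* Let $X$ maximize $\langle\zeta-\mathbb E\zeta,t\rangle$ over $T$, where $\zeta_j$ is generated from $E_j$. By averaging over a dilation in $[1,2]$, there are arbitrarily large $\sigma_0\ge\max_t\|t\|_\infty$ for which the scales $\sigma_k=2^{-k}\sigma_0$ satisfy
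$$\sum_{k\ge0}\sigma_kI(X;Y_k)\le2F(T).$$
Here $Y_k=X+\sigma_kN_k$, with independent noises.

*Reduction to one coordinate.* Read the scalars $Y_{k,j}$ in lexicographic order, and let $\mathcal H_{k,j}$ be everything read before $Y_{k,j}$. Put
$$\iota_{k,j}=I(X_j;Y_{k,j}\mid\mathcal H_{k,j})+I(E_j;\mathcal H_{k,j}).$$
By the chain rule, the first terms sum over $j$ to at most $I(X;Y_k)$. By Lemma A.1(a) and data processing, the second terms sum to at most $\sum_{i\le k}I(X;Y_i)$. Hence
$$\sum_{k,j}\sigma_k\iota_{k,j}\lesssim F(T).\tag{5}$$
Fix $j$ and drop it from the notation.

*Tracking $X$.* Lemma B.1(a) gives $\mathrm{TV}(N,N+h)\gtrsim\min(1,|h|)$. Given $\mathcal H_k$, let $X'$ be an independent copy of $X$. Pinsker's inequality shows that
$$\mathbb E\min\{1,(X-X')^2/\sigma_k^2\}\lesssim\iota_k.$$
Choosing the best value of $X'$ gives an $\mathcal H_k$-measurable $m_k$ with
$$e_k:=\mathbb E\min\{1,(X-m_k)^2/\sigma_k^2\}\lesssim\iota_k\qquad(k\ge1).$$
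Set $m_0=0$, so that $\sigma_0e_0\to0$ as $\sigma_0\to\infty$. By (5), it is enough to prove
$$\mathbb E[(\zeta-\mathbb E\zeta)X]\lesssim S:=\sum_{k\ge0}\sigma_k(\iota_k+e_k).$$

Let $\delta_k$ be $m_k-m_{k-1}$ clipped to $[-3\sigma_k,3\sigma_k]$. Put $Z_k=\delta_1+\dots+\delta_k$ and $Z=\lim Z_k$. Then $|Z-Z_k|\le3\sigma_k$ and $\mathbb E\delta_k^2\lesssim\sigma_k^2(e_k+e_{k-1})$.

Since $\zeta\le1+2E$, we have $\log\mathbb Ee^{x(\zeta-\mathbb E\zeta)}\lesssim x^2$ for $|x|\le1/4$. Apply the Donsker–Varadhan inequality given $\mathcal H_k$, with $x=\delta_k/(12\sigma_k)$:
$$\mathbb E[(\zeta-\mathbb E\zeta)\delta_k]\lesssim\sigma_k(\iota_k+e_k+e_{k-1}).$$
Summing gives $\mathbb E[(\zeta-\mathbb E\zeta)Z]\lesssim S$.

*The remainder.* Put $R=X-Z$, and let $\tau\ge1$ be the first $k$ with $|X-m_k|>\sigma_k$. For $k<\tau$ we have $Z_k=m_k$. Therefore $|R|\le8\sigma_\tau$, with $\sigma_\infty=0$. Also $\mathbb E\sigma_\tau\le S$. It remains to show that $\mathbb E[R_+G(E)]\lesssim S$.

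Let $h_k=(X-Z_k)/\sigma_k$. Put $V_k=\psi_0(h_k-1)$ if $h_k>1$, and $V_k=0$ otherwise. If $R>0$, then $2^{-i}\sigma_0\le R<2^{1-i}\sigma_0$ for some integer $i\ge-2$. For $k=i+s+3$ we have $h_k-1\ge2^{s+3}-4\ge2^s$. Thus
$$R_+G(E)\le16\sum_{k\ge1}\sigma_k\min(E,V_k).\tag{6}$$

Condition on $\mathcal H_k$. Let $\pi=\mathbb P(h_k>1\mid\mathcal H_k)$, which we may assume is positive, and let $\ell=\log(1/\pi)$. We use
$$\min(E,V_k)\le(E-\ell)_++\min(\ell,V_k).$$

Under the exponential law, $e^{(E-\ell)_+/2}$ has mean $1+\pi$. By Donsker–Varadhan, the first term has overall expectation at most $2\iota_k+2\mathbb P(h_k>1)$.

For the second term, fix a value $h>1$ of $h_k$ and consider the event $\{Y_k\ge Z_k+\sigma_kh\}$. Given $h_k=h$, it has probability $\mathbb P(N\ge0)\gtrsim1$. Given only $\mathcal H_k$, its probability is at most
$$\pi+\mathbb P(N\ge h-1)\lesssim e^{-\min(\ell,\psi_0(h-1))/2}.$$
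By data processing, $\min(\ell,\psi_0(h-1))$ is at most a constant times one plus the divergence between these two laws of $Y_k$. Averaging over $h>1$ and $\mathcal H_k$, and adding the first term, gives
$$\mathbb E\min(E,V_k)\lesssim\iota_k+\mathbb P(h_k>1)\le\iota_k+\mathbb P(\tau\le k).$$
Finally, $\sum_k\sigma_k\mathbb P(\tau\le k)=2\mathbb E\sigma_\tau\le2S$. Substituting in (6) completes the proof. ∎

### B.4 Proof of Theorem 4.1

*Comparing $G$ with $q$.* Since $\psi_0(2^s)\ge p$ whenever $2^s\ge\Lambda(p)$,
$$G(p)\ge\int_0^p\frac{dx}{\max(1,\Lambda(x))},\qquad\text{while}\qquad q(p)=\int_0^p\frac{dx}{\omega(x)}.$$
For $p\le\log d$, the recursion for $\Lambda(p)$ has $O(\log^*d)$ terms, each at most $8\omega(p)$. Hence $q(p)\lesssim G(p)\log^*d$.

Under $(\star)$ we can remove this loss. In this paragraph constants depend on $A$. We have $\kappa_d\le A$, so (2) gives
$$\chi_q(p):=p/q(p)\asymp\chi_+(\lceil e^p\rceil)\qquad(p\ge1).$$
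Concavity gives $\chi_q(p)\le\omega(p)$. It also gives $q(p^3)\le p+p^3/\omega(p)\le2p^3/\omega(p)$, so $\omega(p)\le2\chi_q(p^3)$. Let $p_0=p$ and $p_{i+1}=4\log p_i$ be the iterates in the recursion, and put $n_i=\lceil\exp(p_i^3)\rceil$. Discard the boundedly many iterates below a large universal constant. The remaining ones satisfy $n_i\ge2^{n_{i+2}}$, and $n_i\le e^p$ for $i\ge1$. Applying $(\star)$ to the even and odd indices separately gives
$$\sum_{i\ge1}\omega(p_i)\lesssim1+\chi_q(p)\lesssim\omega(p).$$
Therefore $\Lambda\lesssim\omega$ and $q\lesssim G$.

Let $D_0=\kappa_d\log^*d$ in general, and let $D_0$ be a suitable function of $A$ under $(\star)$. By Lemma A.4(a) and (2), both
$$\xi_+\mathbf 1\{E\le\log d\}\qquad\text{and}\qquad M(d)\,\mathbf 1\{E>\log d\}\tag{7}$$
are at most $CD_0(1+G(E))$. By Lemma B.3, their centered versions have adaptation at most $CD_0F(T)$.

*The extreme tail.* Let $B=\mathbf 1\{E>\log d\}$ and $U=\xi_+B$, so that $\mathbb EU\lesssim M(d)/d$. Translate $T$ to contain $0$. Then
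$$J_{U-\mathbb EU}(T)\le\mathbb EU\cdot\Big(\sum_j\max_tt_j+\max_t\|t\|_1\Big).$$
We bound both terms in parentheses by $Cd\,J_{B-1/d}(T)$. Let $B'$ be an independent copy of the vector $B$. Keeping only the event that exactly one of the $2d$ indicators equals $1$ gives
$$J_{B-1/d}(T)\ge\tfrac14\mathbb E|\langle B-B',t\rangle|\gtrsim\|t\|_1/d\qquad(t\in T).$$
Keeping only the event that exactly one $B_j$ equals $1$ gives
$$J_{B-1/d}(T)\ge\frac1{ed}\sum_j\max_tt_j-\frac1d\max_t\|t\|_1 .$$
Thus $J_{U-\mathbb EU}\lesssim M(d)J_{B-1/d}\lesssim D_0F$, by the second case of (7).

*Conclusion.* Let $F_+=F$, and define $F_-$ using $X-\sigma N^-$. Apply the preceding arguments to $(\xi,T)$ and to $(-\xi,-T)$. Since $\xi=(\xi_+-\mathbb E\xi_+)-(\xi_--\mathbb E\xi_-)$, we obtain
$$F_+(T)+F_-(T)\lesssim J(T)\lesssim D_0\big(F_+(T)+F_-(T)\big).$$

For $\sigma\ge\Delta$, Lemmas A.1(b) and B.1(b) bound the information at scale $\sigma$ by $C\operatorname{diam}(T)^2/\sigma^2$. Khintchine's inequality and (4) give $\operatorname{diam}(T)\lesssim J(T)$. So scales above $\bar\sigma$ contribute at most $C\Delta J(T)/\bar\sigma$. Taking $\bar\sigma=C'D_0\Delta$ with $C'$ large, we can absorb this term:
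$$\bar\sigma\operatorname{Cap}(T)\lesssim J(T)\lesssim D_0\,\bar\sigma\operatorname{Cap}(T).$$
Take $w=c\bar\sigma$ and $D=CD_0$. ∎

### B.5 Proof of Proposition 4.3

Fix $\varsigma$ and $\sigma$, translate so that $\|\phi\|_2\le\Delta$, and divide the observation by $\sigma$. Lemma B.1(b) and Pinsker's inequality give $\mathrm{TV}(N,N+v)\lesssim\|v\|_2$. For each skill, and for each mixture of skills, the ideal and empirical output laws are therefore within total variation
$$\delta=\min\{1,\ C\Delta/(\sigma\sqrt n)\}.$$

Write these laws as $(1-\delta)P+\delta P_1$ and $(1-\delta)P+\delta P_2$. Each $P_i$ has density at most $C^d/\delta$ and second moment at most $Cd(1+\Delta^2/\sigma^2)/\delta$. Its differential entropy thus has magnitude at most $Cd\log((2+\Delta/\sigma)/\delta)$. Mixing adds between zero and the binary entropy of $\delta$ to the average entropy.

The two mutual informations therefore differ by at most $Cd\,\delta\log((2+\Delta/\sigma)/\delta)$. Integrating over $0<\sigma\le\bar\sigma\lesssim D\Delta$ gives the claim. ∎

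## Appendix C. Lower Bounds for Every Sensor

**Lemma C.1 (A small sublibrary carries its share of the information).** *For every sensor, every library with $|T|=n$, and every $2\le m\le n$,*
$$\operatorname{Cap}(T)\le2\Big\lceil\frac{\log2n}{\log m}\Big\rceil\max_{T'\subset T,\ |T'|\le m}\operatorname{Cap}(T').$$

*Proof.* Let $k$ be the ceiling above, and let $\mu$ be an optimal source. Since $\sum_t\lceil\mu(t)m^k/2\rceil\le m^k$, some function $X$ of a uniform $U\in\{1,\dots,m\}^k$ has law at least $\mu/2$. By concavity, $I(U;Y)=I(X;Y)\ge\operatorname{Cap}(T)/2$. Given $U_{-i}$, the variable $X$ takes at most $m$ values. Now apply Lemma A.1(a). ∎

**Proof of Theorem 4.4.** The upper bound is Theorem 4.1. For the lower bound, let $T$ consist of $n$ point masses. Then $J(T)=M_+(n)$, and every sublibrary of size at most $m$ has adaptation at most $M_+(m)$. For a $D$-aligned sensor, Lemma C.1 gives
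$$M_+(n)/D\le6M_+(m)\log n/\log m .$$
For $M_-$, use the distributions that are uniform on all states but one. Any $n$ of them have adaptation $M_-(n)/(d-1)$. ∎

**Lemma C.2 (A third skill adds information).** *For every sensor, the capacity of three skills is at least $1+c$ times the smallest capacity of a pair among them.*

*Proof.* Assume all three pair capacities are positive. By Lemma A.1(c), a binary source with smaller mass $\alpha$ has information at most $C\alpha\log(1/\alpha)\operatorname{Hel}^2$. The uniform source has information at least $\operatorname{Hel}^2/4$. Thus optimal binary sources have masses bounded below.

Choose a uniformly random pair $P$, and draw $X$ from its optimal source. Then $I(X;Y)=I(P;Y)+I(X;Y\mid P)$, so it suffices to prove $I(P;Y)\gtrsim I(X;Y)$.

On three points with masses bounded below, Lemma A.1(c) gives
$$\operatorname{Ent}f\asymp(\max f-\min f)^2/\max f.$$
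The densities of the three pair mixtures arise from those of the skills through a stochastic matrix with rows $(x,1-x,0)$, $(0,y,1-y)$ and $(1-z,0,z)$. Its determinant is $xyz+(1-x)(1-y)(1-z)\gtrsim1$, and it fixes constants. So it shrinks $\max f-\min f$ by at most a constant factor, and it does not increase $\max f$. Integrating over observations proves the claim. ∎

**Proof of Theorem 4.6.** For a set $A$ of states, let $T_h(A)$ consist of the distributions $(1-h)\,\mathrm{unif}+h\delta_j$ with $j\in A$. Its adaptation is $h(|A|-1)/d$. Let $g(h)$ be the smallest empowerment of $T_h(A)$ over pairs $A$. Comparison with a singleton shows that $g(h)>0$.

Put $\lambda=3D$. Every pair at scale $\lambda h$ or larger has higher empowerment than every triple at scale $h$. Lemma C.2 therefore gives
$$g(h')>(1+c)\,g(h)\qquad(\lambda h\le h'\le1).\tag{8}$$

Let $m=\lfloor\sqrt d\rfloor$ and $|A|=m^2$, and take $h$ small. Ranking and Lemma C.1 give
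$$g\big(h(m^2-1)/\lambda\big)<\mathcal E(T_h(A))<6\,g\big(\lambda h(m-1)\big).$$
The two arguments of $g$ have ratio $(m+1)/\lambda^2$. By (8), this ratio is at most $\lambda^C$. Hence $\sqrt d\le(3D)^{C+2}$. ∎

**Proof of Proposition 4.7.** Let $V$ be the set of vectors $\sum_{i\le d/2}\pm(e_{2i-1}-e_{2i})$, where $e_j$ are the standard basis vectors. The output law is polynomial in the occupancy. At any interior point $u$ of the simplex,
$$dQ_{u+\varepsilon v}/dQ_u=1+\varepsilon\ell_v+O(\varepsilon^2)$$
uniformly in the observation, with $\ell_v$ bounded and linear in $v$. Put $A(v)=\mathbb E_{Q_u}\ell_v^2$. A source $u+\varepsilon X$ with $X$ bounded then has information
$$\tfrac12\varepsilon^2\,\mathbb EA(X-\mathbb EX)+O(\varepsilon^3).$$

If $A$ vanishes on $V$ at every interior $u$, the sensor is constant along these directions and does not rank for any $D$. Otherwise choose $u$ where it does not vanish, and let $v^*$ maximize $A$ on $V$.

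The library $u+\varepsilon V$ has capacity at most $\frac12\varepsilon^2A(v^*)+O(\varepsilon^3)$. The pair $u\pm2\varepsilon v^*$ has capacity at least $2\varepsilon^2A(v^*)-O(\varepsilon^3)$. For small $\varepsilon$ the sensor prefers the pair. The two adaptations are of order $\varepsilon d$ and $\varepsilon\sqrt d$ respectively, so $D\gtrsim\sqrt d$. ∎

## Appendix D. The Iterated Logarithm Is Necessary

In Proposition D.1 we assume $\sup_d\kappa_d<\infty$, and constants may depend on this supremum. Lemma A.4, applied to both signs, then gives $\xi\lesssim1+q(E)$ and $\mathbb E\xi^2\lesssim1$. The function $\chi_q(p)=p/q(p)$ is nondecreasing, and $\chi_q(\log n)\asymp\chi_+(n)$. We write $\exp^{\circ k}$ for the $k$-fold iterated exponential.

**Proposition D.1.** *Let $L$ be a sufficiently large integer, let $p_0\ge L$, and put $p_1=\exp^{\circ5L}(p_0)$. If $\chi_q(p_1)\le2\chi_q(p_0)$, then $D_d^*\gtrsim L$ for all $d\ge p_1$.*

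*Proof.* Take a $D$-aligned sensor. We may assume $D\le L$. Put $a=\chi_q(p_0)\in[1,p_0]$ and
$$b_1=\lceil e^{p_0}\rceil,\qquad m_i=\lceil e^{p_0Lb_i}\rceil,\qquad b_{i+1}=4m_ib_i\quad(1\le i\le2L),$$
$$R=b_{2L+1}^2,\qquad n=\lceil e^R\rceil .$$
Since $b_{i+1}\le\exp^{\circ2}(b_i)$, we have $n^4<p_1\le d$. The hypothesis and (2) give $aM(n)\gtrsim\log n$. Every fixed polynomial in $L$, $D$ and $a$ is negligible compared with $b_1$.

Identify $t\in\{0,\dots,L\}^{d-1}$ with the distribution $\mathrm{unif}+\varepsilon a\,(t,-\sum_jt_j)$, for a small $\varepsilon>0$. After dividing $J$ and $w$ by $\varepsilon$,
$$J(T)=a\,\mathbb E\max_{t\in T}\sum_{j<d}(\xi_j-\xi_d)t_j .$$
If $t$ and $t'$ differ in one coordinate, alignment gives
$$w\operatorname{Hel}^2(Q_t,Q_{t'})\le4La.\tag{9}$$

*Step 1: the sensor detects rare changes from $0$ to $L$.* Let $t$ be uniform on the grid, and let $Y\sim Q_t$. Form $s$ by replacing each entry $L$ of $t$ with $0$, independently with probability $1/(n-1)$. Given $s$, the entries of $t$ at zeros of $s$ are independent and equal $L$ with probability $1/n$. All other entries are known.

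With probability at least $1/2$, the number $d_0$ of zeros of $s$ is at least $d/(4L)$. Fix such an $s$, with conditional information $I_s$ and output law $\bar Q$. The set
$$T_s=\{t\text{ consistent with }s:\ \mathrm{KL}(Q_t\|\bar Q)\le2I_s\}$$
has conditional probability at least $1/2$ and capacity at most $2I_s$.

To bound its adaptation, couple $t$ to the reward by setting $t_j=L\mathbf 1\{E_j>\log n\}$ at the zeros of $s$. Fix $t'\in T_s$. By Lemma A.4(a), the sum $\sum_j\xi_j(t_j-t'_j)$ has mean at least $d_0LM(n)/n$. Its variance is at most $Cd_0L^2$. By Chebyshev's inequality, it exceeds half its mean with probability at least $3/4$. So with probability at least $1/4$ this happens and $t\in T_s$.

The maximum of this sum over $T_s$ is always nonnegative. By Jensen's inequality, omitting $\xi_d$ can only decrease adaptation. Hence $J(T_s)\ge a\,d_0LM(n)/(8n)$, and alignment gives
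$$w\,I(t;Y\mid s)\gtrsim\frac{d\log n}{Dn}.\tag{10}$$

*Step 2: it still does so when many coordinates are hidden.* For a set $H$ of $n-1$ coordinates, the chain rule and Lemma A.1(a) give
$$I(t;Y\mid s)\le I(t;Y\mid s_{H^c})\le I(t_H;Y\mid t_{H^c})+\sum_{j\notin H}I\big(t_j;Y\mid s_j,\,t_{(H\cup\{j\})^c}\big).$$
By alignment, the first term on the right is at most $CnLa/w$, which is negligible in (10).

Let $K$ be a uniformly random set of $n$ coordinates, and let $j$ be uniform in $K$. Let $P_v$ be the law of $(j,K,t_{K^c},Y)$ given $t_j=v$, with density $f_v$. Let $I_*$ be the information of the binary channel $(P_0,P_L)$ with mass $1/n$ on $L$. Only $s_j=0$ contributes to the sum above, and this has probability at most $2/L$. Averaging over $H$ gives
$$wnI_*\gtrsim(L/D)\log n .$$

Let $\mathcal B=\{f_L>Rf_0\}$. On $\mathcal B$, the integrand of $nI_*$ in Lemma A.1(c) is at most $f_L\log n+f_0\le2f_L\log n$. Off $\mathcal B$, it is at most
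$$f_L\log(f_L/f_0)-f_L+f_0\lesssim(\sqrt{f_L}-\sqrt{f_0})^2\log R.$$
By (9) and convexity, $w\operatorname{Hel}^2(P_0,P_L)\le4La$. Since $\log n\ge R$, the contribution off $\mathcal B$ is negligible. Also $P_L(\mathcal B)\lesssim\operatorname{Hel}^2(P_0,P_L)$. Therefore
$$wP_L(\mathcal B)\gtrsim L/D,\qquad wP_0(\mathcal B)\lesssim La/R.\tag{11}$$

*Step 3: reducing the weight.* The weight $w$ may be enormous and these probabilities tiny, so we repeat the observation. Put $\nu=\lceil w/(8La)\rceil$ and $W=w/\nu\le8La$. Draw $\nu$ independent outputs for the same $t$. Call $j\in K$ *flagged* if $(j,K,t_{K^c},Y)\in\mathcal B$ for at least one of these outputs.

Fix $j$, $K$ and $t_{-j}$. Let $\pi_v$ be the probability that a single output flags $j$ when $t_j=v$. By (9), $w(\pi_L-2\pi_0)\le8La$. Either $\nu=1$ or $W\ge4La$, and in both cases
$$W\big(1-(1-\pi_L)^\nu\big)\ge\tfrac12\min(W,w\pi_L)\ge\tfrac14w(\pi_L-2\pi_0).$$
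Let $\alpha=\mathbb P(j\text{ flagged}\mid t_j=L)$. Averaging and using (11) gives
$$W\alpha\gtrsim\frac LD,\qquad\alpha\gtrsim\frac1{Da},\qquad\mathbb P(j\text{ flagged}\mid t_j=0)\le\frac{wP_0(\mathcal B)}{W}\lesssim\frac{Da}R.\tag{12}$$

*Step 4: the flag rate jumps between adjacent values.* Let $K_v=\{j\in K:t_j=v\}$, and let $\beta_v$ be the flagged fraction of $K_v$. Call $(K,t)$ *balanced* if every $|K_v|$ is within a factor $2$ of $n/(L+1)$. This fails with probability $O(L^2/n)$.

We have $\mathbb E[(L+1)|K_v|\beta_v/n]=\mathbb P(j\text{ flagged}\mid t_j=v)$. Thus
$$\mathbb E[\beta_L;\text{balanced}]\ge\alpha/2-O(L^3/n),\qquad\mathbb E[\beta_0;\text{balanced}]\lesssim Da/R.$$
Since $\beta_L\le1$, these bounds and Markov's inequality show that, with probability at least $\alpha/4$,
$$(K,t)\text{ is balanced},\qquad\beta_L\ge1/b_1,\qquad\beta_0\le1/b_{2L+1}.$$

On this event, at least half of the $2L$ intervals $(1/b_{i+1},1/b_i)$ contain no $\beta_v$. So there is a deterministic $i$ with the following property. With probability at least $\alpha/8$, the pair $(K,t)$ is balanced and
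$$\beta_{v+1}\ge1/b_i\quad\text{and}\quad\beta_v\le1/b_{i+1}\quad\text{for some }v<L.\tag{13}$$
Write $b=b_i$ and $m=m_i$.

*Step 5: the sensor identifies a block of unit changes.* Condition on $(K,t)$ being balanced. Independently of the outputs, draw $U$ uniformly from $\{1,\dots,m\}$. Then draw a uniformly random family of disjoint $b$-element sets $A_{u,v}$, for $1\le u\le m$ and $0\le v<L$, subject to
$$A_{U,v}\subset K_{v+1},\qquad A_{u,v}\subset K_v\quad(u\ne U).$$
This is possible because $mb\le n/(2L+2)$. Put $A_u=\bigcup_vA_{u,v}$ and $t^\circ=t-\mathbf 1_{A_U}$. Then $t^\circ=v$ on $A_{u,v}$ for every $u$.

Reveal $K$, $t^\circ$ and the sets $A_{u,v}$. The remaining candidates for $t$ form the library
$$T=\{t^\circ+\mathbf 1_{A_u}:1\le u\le m\}.$$
All candidates have the same counts $|K_v|$. They therefore have the same prior probability and the same number of admissible families. So $U$ is uniform given the revealed data.

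From these data and the outputs, a decoder can compute the flags. It lists every $u$ that, for some $v$, is the only index whose set $A_{u,v}$ contains a flag. The list has at most $L$ entries.

Under (13), the set $A_{U,v}$ contains no flag with probability at most $1/e$. Some other $A_{u,v}$ contains a flag with probability at most $mb/b_{i+1}=1/4$. So the list contains $U$ with probability at least $\alpha/24$.

By Fano's inequality for lists, the $\nu$ outputs carry at least
$$\frac{\alpha}{24}\log\frac mL-\log2\gtrsim\alpha\log m$$
nats about $U$, given the revealed data. By alignment they carry at most $\nu J(T)/w=J(T)/W$, where $J(T)$ does not depend on the choice of sets. With (12), this gives
$$J(T)\gtrsim(L/D)\log m.\tag{14}$$

*Step 6: this library is worth little.* The blocks $A_u$ are disjoint and have size $Lb$, so
$$J(T)=a\,\mathbb E\max_u\sum_{j\in A_u}\xi_j.$$
The exponential moment bound gives $\mathbb E\max_u\sum_{j\in A_u}E_j\le2(\log m+Lb)$. Put $p=\log m/(Lb)\ge p_0$. From $\xi\lesssim1+q(E)$ and concavity of $q$,
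$$J(T)\lesssim aLb\,q(2p+2)\lesssim aLb\,q(p)=\frac{a\log m}{\chi_q(p)}\le\log m .$$
Comparing with (14) gives $D\gtrsim L$. ∎

**Proof of Theorem 4.5.** Sufficiency of $(\star)$ is Theorem 4.1.

Conversely, suppose $D_d^*$ is bounded. Then $\kappa_d$ is bounded by Theorem 4.4. For a large enough fixed $L$, Proposition D.1 forces
$$\chi_q\big(\exp^{\circ5L}(p)\big)>2\chi_q(p)\qquad\text{for all }p\ge L.$$
Any sequence in $(\star)$ has $\log n_{i+2}\ge n_i$. So after a bounded number of initial terms, the nondecreasing sequence $\chi_q(\log n_i)$ doubles every $10L$ steps. Its sum is therefore at most a constant times $\chi_q(\log n)$. This proves $(\star)$ for $\chi_+$. Reflecting the grid through the uniform distribution gives the same argument for $\chi_-$.

For centered exponential or Laplace rewards, $M_+(n)\asymp\log n$, and $M_-(n)$ is of order $1$ or $\log n$ respectively. Hence $\kappa_d\asymp1$, and Theorem 4.1 gives $D_d^*\lesssim\log^*d$. The function $\chi_q$ is nondecreasing and bounded, so the hypothesis of Proposition D.1 holds with $p_0=L$ for all large $L$. Taking $L=\lfloor c\log^*d\rfloor$ gives $D_d^*\gtrsim\log^*d$ for large $d$. For the remaining $d$, use $D_d^*\ge1$. ∎
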